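\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Gl}{\Gamma_{\mathrm{lin}}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\arccosh}{arccosh}
\allowdisplaybreaks

\title{The Asymptotic Trade-off between Dirichlet and Measurement ISS Gains in Output Feedback Control of $1$-D Parabolic PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how small the gains can be in the $L^\infty$ input-to-state stabilization of a heat equation with a time-varying reaction coefficient $\lambda(t)\le\Lambda$, a Dirichlet actuator, and an anti-collocated sensor. If the plant with $\lambda\equiv\Lambda$ is exponentially unstable, a gain $\gamma$ for the Dirichlet disturbance is achievable if and only if $\gamma>2$. A small $\gamma$ forces a large gain for the measurement disturbance. Let $\Lambda\to\infty$, with $\gamma$ bounded away from $2$ and $\log\gamma=o(\sqrt\Lambda)$. Then the least measurement gain among linear, possibly time-varying, controllers is
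\[
\exp\left((1+o(1))\frac{16\,\Lambda^{3/2}}{3\pi^2\arccosh^2(\gamma-1)}\right).
\]
Nonlinear causal controllers cannot improve the order of the exponent. If $\gamma\to\infty$, they cannot improve its constant either. The upper bound is achieved by convolution controllers with time-invariant kernels.
\end{abstract}

\section{Introduction}

Backstepping provides output feedback controllers for unstable parabolic partial differential equations (PDEs) \cite{SK}, and input-to-state stability (ISS) describes the response of such equations to boundary disturbances \cite{KK16,ZZD}. Bi, Zheng, and Zhu \cite{BZZ} combined the two for a heat equation with a time-varying reaction coefficient. Using time-invariant kernels as in \cite{CZZ}, they built an observer-based controller and proved ISS in the spatial $L^\infty$-norm. Their estimate includes a Dirichlet disturbance $d_1$ at the actuator and a measurement disturbance $d_m$ at the opposite end, both multiplied by one unspecified constant. ISS of coupled ODE--PDE systems with time-varying coefficients has since been obtained in \cite{BZZZ}.

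Less is known about the best possible gains. For a given system, ISS gains are computed in \cite{KK16} and estimated from approximations in \cite{HU}. Impulse-to-peak bounds under state feedback are optimized numerically in \cite{TSM}. The closest limitation result that we know is \cite[Theorem~3.3]{KK19}, which shows that boundary state feedback cannot assign an arbitrary gain to an in-domain disturbance. These works do not address the competition between $d_1$ and $d_m$. To reject $d_1$, a controller must react quickly. The early trace of $d_1$ at the sensor is exponentially weak, so a quick reaction amplifies $d_m$.

For lumped plants, the effect of unstable poles and delays on sensitivity is classical \cite{Zames,FL85,FL87}. Peak-to-peak optimal controllers are obtained by duality in \cite{DP}. Linear time-varying controllers do not improve the optimal peak gain of a discrete-time, time-invariant plant \cite{SD}, whereas nonlinear controllers can \cite{St}. The plant of \cite{BZZ} has neither a delay nor a zero. Its lag depends on how much noise amplification is accepted, and its number of unstable poles grows with $\Lambda$.

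In this paper, we determine the resulting trade-off. Write $\gamma$ for the gain of $d_1$, write $\gamma_m$ for the gain of $d_m$, and let
\begin{equation}\label{Phi}
\Phi(\Lambda,\gamma):=\frac{16\,\Lambda^{3/2}}{3\pi^2\arccosh^2(\gamma-1)}.
\end{equation}
The contributions are as follows. In (ii) and (iii), $\Lambda\to\infty$, $\liminf\gamma>2$, and $\log\gamma=o(\sqrt\Lambda)$.
\begin{enumerate}
\item[(i)] If the plant with $\lambda\equiv\Lambda$ is exponentially unstable, the achievable values of $\gamma$ form the interval $(2,\infty)$, however large $\Lambda$ is.
\item[(ii)] Among linear controllers, the least value of $\log\gamma_m$ is $(1+o(1))\Phi(\Lambda,\gamma)$.
\item[(iii)] Among all causal controllers, it has the order of $\Phi(\Lambda,\gamma)$, and it equals $(1+o(1))\Phi(\Lambda,\gamma)$ if $\gamma\to\infty$.
\end{enumerate}
Thus the constant in front of $d_1$ in \cite{BZZ} can be replaced by $3$ for every $\Lambda$, by changing the controller. The best linear controllers that do so have $\gamma_m=\exp\big((0.311\ldots+o(1))\Lambda^{3/2}\big)$.

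The proofs show that a measurement gain $e^m$ acts as a delay $1/(\pi m)$, and that the unstable poles act, in the limit, through their sum. Several tools are borrowed. The design uses the usual parametrization by closed-loop maps \cite{Zames}. Averaging over time shifts is an idea of \cite{SD}. The limiting extremal problem belongs to the theory of band-limited and high-pass functions \cite{Boas,Logan}, and the sum of the poles plays the role it has in Newman's inequality \cite{Newman}.

Section~\ref{s2} states the problem, and Section~\ref{s3} prepares the frequency-domain tools. Section~\ref{s4} contains the control design and the first main result, an upper bound. Section~\ref{s5} contains the lower bounds and the other two main results. Section~\ref{s6} concludes.

\medskip
\textit{Notation:} We write $u[t]:=u(\cdot,t)$, $\C_+:=\{\re s>0\}$, and $\|\cdot\|_r$ for the $L^r$-norm. The supremum of a disturbance $d$ up to time $t$ is $\|d\|_{[0,t]}$. Square roots are principal, $H^\infty$ is the space of bounded analytic functions on $\C_+$, and $\mathcal{KL}$ has its usual meaning. For a function or measure, $\hat\rho(s):=\int_\R e^{-st}\dd\rho(t)$.

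Let $\M$ be the Banach algebra of the transforms $F=\hat\rho$, on $i\R$, of finite measures. Its norm $\|F\|$ is the total variation of $\rho$ and is invariant under dilations. Let $\M_+$ be the subalgebra of measures on $[0,\infty)$. We use three standard facts.
\begin{enumerate}
\item[(M1)] If $F(i\cdot)$ is in the Sobolev space $H^1(\R)$, then $F$ has an $L^1$ kernel and $\|F\|\le\|F(i\cdot)\|_{H^1}$. In particular, $\|F\|\le C[F]$, where
$[F]:=\sup_{\xi\in\R}(1+|\xi|)\big(|F(i\xi)|+|F'(i\xi)|\big)$.
\item[(M2)] $\M\cap H^\infty=\M_+$.
\item[(M3)] If $F\in H^\infty$ and $F(x)=O(e^{-\alpha x})$ as $x\to+\infty$, then $e^{\alpha s}F\in H^\infty$ (Phragm\'en--Lindel\"of).
\end{enumerate}
Constants $C$ do not depend on $\Lambda$, but may depend on parameters that are held fixed.

\section{Problem Statement}\label{s2}

Fix $q>0$. We consider the system of \cite{BZZ}:
\begin{subequations}\label{plant}
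\begin{align}
u_t(x,t)&=u_{xx}(x,t)+\lambda(t)u(x,t)+f(x,t),\qquad 0<x<1,\ t>0,\\
u_x(0,t)&=qu(0,t)+d_0(t),\qquad u(1,t)=U(t)+d_1(t),\\
y(t)&=u(0,t)+d_m(t),\qquad u(x,0)=u_0(x).
\end{align}
\end{subequations}
The data, $\lambda$, and $U$ are continuous. Solutions are mild, and are continuous except possibly at $(x,t)=(1,0)$.

A \emph{controller} assigns to each coefficient $\lambda$ a causal map $y\mapsto U$ such that, for all data, the closed loop has exactly one solution on each interval $[0,t]$. It may be nonlinear, time-varying, and infinite-dimensional, and it may use the future of $\lambda$. It is \emph{linear} if the maps $y\mapsto U$ are linear. It \emph{has gains} $(\gamma,\gamma_m)$ at level $\Lambda$ if there are $\beta\in\mathcal{KL}$ and $\gamma_0<\infty$ such that
\begin{equation}\label{ISS}
\|u[t]\|_\infty\le\beta(\|u_0\|_\infty,t)+\gamma\|d_1\|_{[0,t]}+\gamma_m\|d_m\|_{[0,t]}+\gamma_0\big(\|d_0\|_{[0,t]}+\|f\|_{[0,t]}\big)
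\end{equation}
for all $t>0$, all data, and all $\lambda$ with $\sup\lambda\le\Lambda$. Define
\[
\Gamma(\Lambda,\gamma):=\inf\{\gamma_m:\ \text{some controller has gains }(\gamma,\gamma_m)\text{ at level }\Lambda\},
\]
with $\inf\emptyset=\infty$. Define $\Gl\ge\Gamma$ in the same way with linear controllers. Both are nondecreasing in $\Lambda$ and nonincreasing in $\gamma$.

Our objective is to find when they are finite, and to find their size along any sequence of pairs $(\Lambda,\gamma)$ with
\begin{equation}\label{H}
\Lambda\to\infty,\qquad\liminf\gamma>2,\qquad\log\gamma=o(\sqrt\Lambda).
\end{equation}
By passing to subsequences, it suffices to treat the cases $\gamma\to\gamma_\infty\in(2,\infty)$ and $\gamma\to\infty$. The lower bounds will use \eqref{ISS} only for $\lambda\equiv\Lambda$ and $u_0=f=d_0=0$.

\section{Unstable Modes, Effective Delay, and a Limit Problem}\label{s3}

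\subsection{The Unstable Modes}

Let $\Delta_x(z):=\cosh(x\sqrt z)+q\sinh(x\sqrt z)/\sqrt z$ for $x\in[0,1]$. Let $-e_n''=\mu_ne_n$, $e_n'(0)=qe_n(0)$, $e_n(1)=0$ define the eigenpairs of the plant. Then
\begin{equation}\label{prod}
(n-\tfrac12)\pi<\sqrt{\mu_n}<n\pi,\qquad\Delta_1(z)=(1+q)\prod_{n\ge1}(1+z/\mu_n).
\end{equation}
The explicit formula gives, uniformly in $x$,
\begin{equation}\label{Delta}
|\Delta_x(z)|+|\Delta_x'(z)|\le Ce^{\re\sqrt z}\quad(z\in\C),\qquad
|\Delta_1(z)|\ge C^{-1}e^{\re\sqrt z}\quad(|\arg z|\le\tfrac{3\pi}4).
\end{equation}
Put $R_x:=\Delta_x/\Delta_1$. For $\lambda\equiv c$, the transfer function from $u(1,\cdot)$ to $u(x,\cdot)$ is $R_x(s-c)$. The maximum principle gives $R_x\in\M_+$ and $\|R_x\|\le1$.

For $c>\mu_1$, the unstable poles are the numbers $p_n:=c-\mu_n$ that are positive. Set
\begin{equation}\label{a}
B(s):=\prod_{p_n>0}\frac{s-p_n}{s+p_n},\qquad a:=2\sum_{p_n>0}p_n=\frac{4}{3\pi}c^{3/2}+O(c).
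\end{equation}
If $\lambda\equiv c$ and $u_0=f=d_0=0$, then $z_n:=\int_0^1ue_n\dd x$ satisfies $\dot z_n=p_nz_n-e_n'(1)u(1,t)$, and $e_n'(1)\ne0$. Every bounded solution therefore obeys
\begin{equation}\label{mom}
\int_0^\infty u(1,t)e^{-p_nt}\dd t=0\qquad\text{whenever }p_n>0.
\end{equation}

\subsection{The Effective Delay}

For $m\ge1$, define
\[
\psi(z):=\frac{2z}\pi\int_2^\infty\frac{\sqrt{\omega/2}-1}{\omega^2+z^2}\dd\omega,\qquad\theta(s):=\exp\big(-m\psi(s/m^2)\big).
\]
The function $\psi$ is odd and analytic off the rays $\pm i[2,\infty)$, and $\psi(z)=z/\pi+O(z^3)$. Integration by parts gives, on $\C_+$,
\[
\psi'(z)=\frac1{\pi\sqrt2}\int_2^\infty\frac{\sqrt\omega\dd\omega}{\omega^2+z^2}
=\frac1{2\sqrt z}-\frac1{\pi\sqrt2}\int_0^2\frac{\sqrt\omega\dd\omega}{\omega^2+z^2}.
\]
So $\psi'$ is bounded on $\overline{\C_+}$, apart from logarithmic singularities at $\pm2i$. Moreover, $\re\psi$ and $\re\sqrt z$ are the Poisson integrals of $(\sqrt{|\omega|/2}-1)_+$ and $\sqrt{|\omega|/2}$, respectively. Hence
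\begin{equation}\label{theta}
e^{-\re\sqrt s}\le|\theta(s)|\le\min\{1,e^{m-\re\sqrt s}\}\quad\text{on }\overline{\C_+},
\end{equation}
with equality in the upper bound on $i\R$.

We now relate $m$ to $c$. Let $c\to\infty$, and let $\kappa$ be a parameter with $\inf\kappa>0$ and $\kappa=o(\sqrt c)$. Set
\begin{equation}\label{scale}
m:=\frac{4a}{\pi\kappa^2},\qquad\omega_0:=\frac{2a}\kappa=\frac{\pi\kappa m}2,\qquad b(\nu):=B(\omega_0\nu),\qquad\vartheta(\nu):=\theta(\omega_0\nu).
\end{equation}
By \eqref{a},
\begin{equation}\label{small}
m\sim\frac{16c^{3/2}}{3\pi^2\kappa^2},\qquad c=o(\omega_0),\qquad\omega_0=o(m^2),\qquad\frac cm=o(\kappa),\qquad\kappa+\log\omega_0=o(m).
\end{equation}

\begin{lemma}\label{Lscale}
Uniformly on compact subsets of $\C\setminus\{0\}$,
\begin{equation}\label{lim}
b(\nu)=e^{-\kappa/(2\nu)+o(\kappa)},\qquad\vartheta(\nu)=e^{-\kappa\nu/2+o(\kappa)},
\end{equation}
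where the error terms are analytic, and real for real $\nu$. For $\xi\in\R\setminus\{0\}$ and $r\ge0$,
\begin{equation}\label{der}
|b(i\xi)|=1,\qquad|b'(i\xi)|\le\frac\kappa{2\xi^2},\qquad
\int_{|\xi|\ge r}\Big|\frac{\vartheta'}{\vartheta}(i\xi)\Big|^2\frac{\mathrm{d}\xi}{1+\xi^2}\le C\kappa^2\Big(\frac1{1+r}+\frac{\omega_0}{m^2}\Big).
\end{equation}
\end{lemma}

\begin{proof}
For $|s|\ge2c$ we have $\log B(s)=-(a/s)(1+O(c^2/|s|^2))$. For $|s|\le m^2$ we have $\log\theta(s)=-(s/(\pi m))(1+O(|s|^2/m^4))$. With \eqref{small}, this gives \eqref{lim}. Next, $|B'(i\omega)|=\sum2p_n/(p_n^2+\omega^2)\le a/\omega^2$. Finally, $\vartheta'/\vartheta=-(\pi\kappa/2)\psi'(\omega_0\nu/m^2)$. The set $1\le\omega_0|\xi|/m^2\le3$ contributes $O(\kappa^2\omega_0/m^2)$ to the integral, and $\psi'$ is bounded elsewhere.
\end{proof}

\subsection{The Limit Problem}

The next lemma is the source of the function $\arccosh$ in \eqref{Phi}. Part (i) is used in the design and part (ii) in the lower bound.

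\begin{lemma}\label{Llimit}
Let $\kappa>0$.
\begin{enumerate}
\item[(i)] For every $\kappa'>\kappa$ there is $T_*\in\M_+$, with a real $L^1$ kernel supported in $[\kappa/2,\infty)$, such that $\|T_*\|\le\cosh\kappa'$, $T_*(0)=1$, and $e^{\kappa/(2\nu)}(1-T_*(\nu))\in H^\infty$.
\item[(ii)] Let $\rho$ be a finite measure on $[-L_0,\infty)$, $L_0\ge0$, with $\hat\rho(\nu)=O(e^{-\kappa/(2\nu)})$ as $\nu\downarrow0$. Then $\int\cos\sqrt{2\kappa t}\dd\rho(t)=0$. For $t<0$, the integrand is $\cosh\sqrt{2\kappa|t|}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let
\[
T_\kappa(\nu):=\sum_{j\in\mathbb Z}(-1)^j\frac{\kappa\sinh\kappa}{\kappa^2+\pi^2j^2}\exp\Big(-\nu\,\frac{\kappa^2+\pi^2j^2}{2\kappa}\Big).
\]
The partial fraction expansions of $\coth$ and $1/\sinh$ give $\|T_\kappa\|=\cosh\kappa$ and $T_\kappa(0)=1$. For $\nu>0$, Poisson summation gives
\[
-T_\kappa'(\nu)=\frac{\sinh\kappa}2e^{-\kappa\nu/2}\sum_j(-1)^je^{-\nu\pi^2j^2/(2\kappa)}
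=\frac{\sinh\kappa}2e^{-\kappa\nu/2}\sqrt{\frac{2\kappa}{\pi\nu}}\sum_{j}e^{-2\kappa(j+1/2)^2/\nu}.
\]
Thus $1-T_\kappa(\nu)=O(e^{-\kappa/(2\nu)})$ as $\nu\downarrow0$. By (M3) in the variable $1/\nu$, $e^{\kappa/(2\nu)}(1-T_\kappa)\in H^\infty$. Let $T_*(\nu)$ be the mean of $T_{\kappa'}(r\nu)$ over $r\in[1,\kappa'/\kappa]$. Averaging turns each atom into an $L^1$ function. The other properties follow from $\kappa'r\ge\kappa$ and $\kappa'/r\ge\kappa$.

(ii) Let $\rho^e$ be the even part of the image of $\rho$ under $t\mapsto2\sqrt{t+L_0}$, and let $F(\xi):=\int\cos(\xi x)\dd\rho^e(x)$. Then
\[
e^{-L_0\nu}\hat\rho(\nu)=\int e^{-\nu x^2/4}\dd\rho^e(x)=\frac1{\sqrt{\pi\nu}}\int_0^\infty e^{-r/\nu}\frac{F(\sqrt r)}{\sqrt r}\dd r.
\]
Apply (M3) and (M2) to the transform of $e^{-r}F(\sqrt r)/\sqrt r$, $r>0$. It follows that $F(\xi)=0$ for $\xi^2\le\kappa/2$.

Let $0<\alpha<\kappa/2$. The function $\cos\sqrt{\alpha(x^2-4L_0)}$ is entire of exponential type $\sqrt\alpha$ and bounded on $\R$. For small $\varepsilon$, its product with $(\sin(\varepsilon x)/(\varepsilon x))^2$ is integrable and, by the Paley--Wiener theorem, has spectrum in $\{\xi^2\le\kappa/2\}$. The integral of this product against $\rho^e$ therefore vanishes. Let $\varepsilon\to0$ and then $\alpha\to\kappa/2$.
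\end{proof}

\section{Output Feedback Control and ISS of the Closed-loop System}\label{s4}

In this section, $c:=\pi^2(\lfloor\sqrt\Lambda/\pi\rfloor+1)^2$ and $\Lambda$ is large. Thus $c>\Lambda$, $c/\Lambda\to1$, and $|\Delta_1(-c)|=1$. The variables $s$ and $\nu$ are related by $s=\omega_0\nu$, and $[\,\cdot\,]$ and $H^1$ refer to $\nu=i\xi$. Let $h(\nu):=\nu^2/(1+\nu)^2\in\M_+$.

\subsection{Control Design}

The ISS estimate concerns every point $x$. The following lemma reduces it to $x=1$.

\begin{lemma}\label{Lint}
Let $H_x(s):=R_x(s-c)-R_x(s)$. Then $\sup_x\|hH_x\|\le Cc/\omega_0$.
\end{lemma}

\begin{proof}
Put $z=i\omega-c$ and $\alpha=\re\sqrt z$. Then
\[
R_x(z)=e^{-(1-x)\sqrt z}\,\frac{M_x}{M_1},\qquad M_x:=2e^{-x\sqrt z}\Delta_x(z)=1+\frac q{\sqrt z}+\Big(1-\frac q{\sqrt z}\Big)e^{-2x\sqrt z}.
\]
For large $c$, $|M_1|\ge1/2$. This is immediate if $\alpha\ge1$. If $\alpha\le1$, it follows from $|\Delta_1(z)|\ge|\Delta_1(-c)|=1$, a consequence of \eqref{prod}. Since $|\omega|\le2\alpha|\sqrt z|$, we have $|\omega\partial_\omega e^{-r\sqrt z}|\le r\alpha e^{-r\alpha}\le1$ for every $r\ge0$. Hence $R_x(i\omega-c)$ and $\omega R_x'(i\omega-c)$ are bounded uniformly in $x$, $\omega$, and $c$.

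By \eqref{Delta}, $R_x$ is uniformly bounded on the sector $|\arg s|\le3\pi/4$. We deduce that
\[
|H_x(i\omega)|+|\omega H_x'(i\omega)|\le Cc/|\omega|.
\]
For $|\omega|\ge4c$, use Cauchy's estimates for $R_x'$ and $R_x''$ on the segment from $i\omega-c$ to $i\omega$. For $|\omega|\le4c$, bound the two terms of $H_x$ separately. Since $h$ has a double zero at $0$, we get $[hH_x]\le Cc/\omega_0$, and (M1) applies.
\end{proof}

Given a function $T$, let $k_T$ and $k_Q$ be the kernels, with respect to $s$, of $T$ and of $Q:=\Delta_1(s-c)T$. The control law is the Volterra equation
\begin{equation}\label{law}
U(t)=\int_0^te^{-\int_r^t(c-\lambda(\tau))\dd\tau}\big(k_T(t-r)U(r)-k_Q(t-r)y(r)\big)\dd r.
\end{equation}
Its kernels do not depend on $\lambda$, and it uses only past values of $\lambda$.

\begin{proposition}\label{Pdesign}
Let $S$ and $T$ be real for $\nu>0$ and satisfy
\[
S+T=1,\qquad S/b\in H^\infty,\qquad T/\vartheta\in H^\infty,\qquad S/h\in\M.
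\]
Suppose that $T=\vartheta VW$ on $i\R$, with $[V]<\infty$ and $W\in\M$. Then \eqref{law} is a linear controller with gains
\[
\gamma=\|S\|+C\frac c{\omega_0}\|S/h\|,\qquad\gamma_m=C\omega_0e^m[V]\,\|W\|
\]
at level $\Lambda$. One can take $\beta(r,t)$ to be a multiple of $re^{-(c-\Lambda)t}$.
\end{proposition}

\begin{proof}
\textbf{Step 1:} bound the closed-loop maps. The zeros of $S$ cancel the poles of $R_x(s-c)$ in $\C_+$, so $SR_x(s-c)\in H^\infty$. Also $SR_x(s-c)=SR_x(s)+(S/h)(hH_x)$. By Lemma~\ref{Lint} and (M2), this function is in $\M_+$, with norm at most $\gamma$.

Since $\re\sqrt{s-c}\le\re\sqrt s$, \eqref{Delta} and \eqref{theta} give
\[
|\theta(s)|\big(|\Delta_x(s-c)|+|\Delta_x'(s-c)|\big)\le Ce^m\quad\text{on }\overline{\C_+}.
\]
Thus $T\Delta_x(s-c)\in H^\infty$. By \eqref{der}, the $H^1$-norm of $\vartheta V\Delta_x(s-c)$ is at most $C\omega_0e^m[V]$. So $T\Delta_x(s-c)$ has a kernel in $L^1(0,\infty)$ of norm at most $\gamma_m$. Likewise $k_T\in L^1(0,\infty)$. Hence \eqref{law} defines a causal linear map.

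\textbf{Step 2:} treat $\lambda\equiv c$. First let $u_0=f=d_0=0$. In transfer function notation, $y=R_0(s-c)(U+d_1)+d_m$ and $U=TU-Qy$. Since $QR_0(s-c)=T$, the unique solution is $U=-Td_1-Qd_m$. Therefore
\[
u(x,\cdot)=SR_x(s-c)\,d_1-T\Delta_x(s-c)\,d_m,
\]
and Step 1 gives the two gains.

For general data, let $u^\flat$ solve the plant with the data $u_0,f,d_0$ under the backstepping state feedback of \cite[Section~3]{BZZ}. As shown there, $\|u^\flat[t]\|_\infty$ is bounded by a multiple of $\|u_0\|_\infty+\|d_0\|_{[0,t]}+\|f\|_{[0,t]}$. For mild solutions this follows from the same transformation and the maximum principle. Now $u-u^\flat$ solves the problem just treated, with the disturbances $d_1-u^\flat(1,\cdot)$ and $d_m+u^\flat(0,\cdot)$. This gives \eqref{ISS} with $\beta$ replaced by a multiple of $\|u_0\|_\infty$.

\textbf{Step 3:} treat $\lambda\le\Lambda$. Multiply all signals by $E(t):=\exp\int_0^t(c-\lambda)$. This turns \eqref{plant} and \eqref{law} into the loop of Step 2. Since $E$ is increasing and $E(t)\ge e^{(c-\Lambda)t}$, dividing the estimate of Step 2 by $E(t)$ proves \eqref{ISS}.
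\end{proof}

\subsection{ISS Assessment of the Closed-loop System}

Suitable choices of $S$ and $T$ give the first main result.

\begin{theorem}\label{Tupper}
Under \eqref{H}, controllers of the form \eqref{law} achieve gains $(\gamma,\gamma_m)$ at level $\Lambda$ with $\log\gamma_m\le(1+o(1))\Phi(\Lambda,\gamma)$.
\end{theorem}

\begin{proof}
\textbf{Case 1:} $\gamma\to\gamma_\infty\in(2,\infty)$. Fix $0<\kappa<\kappa'<\arccosh(\gamma_\infty-1)$. Take $T_*$ from Lemma~\ref{Llimit}(i), and put
\[
S_*:=1-T_*,\qquad l_\varepsilon:=\frac1{1+\varepsilon\nu},\qquad h_\varepsilon:=\Big(\frac\nu{\nu+\varepsilon}\Big)^4.
\]
As $\varepsilon\to0$, we have $T_*l_\varepsilon\to T_*$ in $\M$, because $T_*$ has an $L^1$ kernel. Also $\|S_*\varepsilon/(\nu+\varepsilon)\|\to|S_*(0)|=0$, and hence $S_*h_\varepsilon\to S_*$. Given $\delta\in(0,1)$, fix $\varepsilon$ so that $\|S_*h_\varepsilon+T_*l_\varepsilon-1\|<\delta$.

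Now replace the limit factors by the true ones:
\[
\widetilde T:=T_*l_\varepsilon\,\vartheta e^{\kappa\nu/2},\qquad\widetilde S:=S_*h_\varepsilon\,be^{\kappa/(2\nu)}.
\]
Then $\widetilde T/\vartheta$ and $\widetilde S/b$ are in $H^\infty$. We claim that, as $\Lambda\to\infty$,
\[
l_\varepsilon(\vartheta e^{\kappa\nu/2}-1)\to0\quad\text{and}\quad(h_\varepsilon/h)(be^{\kappa/(2\nu)}-1)\to0\qquad\text{in }H^1.
\]
By \eqref{lim}, both functions and their derivatives tend to zero at each $\xi\ne0$. The first function and its derivative are uniformly bounded on bounded intervals, and \eqref{der} controls their tails. For the second, \eqref{der} shows that $be^{\kappa/(2\nu)}-1$ has derivative at most $\kappa/\xi^2$, and hence modulus at most $\min\{2,\kappa/|\xi|\}$. Since $h_\varepsilon/h$ is a proper stable rational function with a double zero at $0$, dominated convergence applies. This proves the claim.

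By (M1), $\widetilde T\to T_*l_\varepsilon$ and $\widetilde S/h\to S_*h_\varepsilon/h$ in $\M$. For large $\Lambda$, the function $Z:=\widetilde S+\widetilde T\in\M_+$ thus satisfies $\|Z-1\|<\delta$, and is invertible in $\M_+$. Let $S:=\widetilde S/Z$ and $T:=\widetilde T/Z$. Proposition~\ref{Pdesign} applies with $V=l_\varepsilon$ and $W=T_*e^{\kappa\nu/2}/Z$. The quantities $[V]$, $\|W\|$, and $\|S/h\|$ are bounded, and
\[
\limsup\|S\|\le1+\frac{\cosh\kappa'}{1-\delta}<\gamma_\infty
\]
if $\delta$ was chosen small. By \eqref{small}, the Dirichlet gain is eventually at most $\gamma$, and $\log\gamma_m\le(1+o(1))m$. Let $\kappa\uparrow\arccosh(\gamma_\infty-1)$.

\textbf{Case 2:} $\gamma\to\infty$. Fix $\eta>0$ and let $\kappa:=(\log\gamma)/(\eta+\cosh\eta)$. By \eqref{lim}, $G:=1/(b\vartheta h^2)$ is analytic on the annulus $e^{-\eta}\le|\nu|\le e^\eta$, where
\[
|G|\le A:=\exp\big(\kappa\cosh\eta+o(\kappa)\big).
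\]
Split its Laurent series as $G=G_++G_-$, where $G_-$ contains the negative powers. Cauchy's estimates give
\[
|G_+|+|G_+'|\le CA\quad(|\nu|\le1),\qquad|G_-|+|G_-'|\le CA/|\nu|\quad(|\nu|\ge1).
\]
On $\overline{\C_+}$, define $S$ and $T=1-S$ by
\[
S:=b\vartheta h^2G_+\quad(|\nu|\le1),\qquad T:=b\vartheta h^2G_-\quad(|\nu|\ge1).
\]
The two formulas agree on the annulus. So $S$ and $T$ are analytic in $\C_+$, and $S/b$ and $T/\vartheta$ are in $H^\infty$. On $i\R$,
\[
V:=\frac T\vartheta=\begin{cases}1/\vartheta-bh^2G_+,&|\xi|\le1,\\ bh^2G_-,&|\xi|\ge1,\end{cases}
\qquad
\frac Sh=\begin{cases}b\vartheta hG_+,&|\xi|\le1,\\ 1/h-b\vartheta hG_-,&|\xi|\ge1.\end{cases}
\]
By \eqref{der}, $|bh|\le1$ and $|(bh)'|\le C\kappa$. For $|\xi|\le1$, we also have $|\vartheta|=1$ and $|\vartheta'|\le C\kappa$. Together with the integral bound in \eqref{der}, this yields $[V]+\|S/h-1\|_{H^1}\le C\kappa A$.

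Apply Proposition~\ref{Pdesign} with $W=1$. The Dirichlet gain is at most $C\kappa A$, which is eventually less than $\gamma$, and $\log\gamma_m\le(1+o(1))m$. Let $\eta\to0$ and use $\arccosh(\gamma-1)\sim\log\gamma$.
\end{proof}

\section{Lower Bounds and Optimality of the Gains}\label{s5}

In the proofs of lower bounds, $\lambda\equiv\Lambda$, $c=\Lambda$, and $u_0=f=d_0=0$. Let $k_0$ be the kernel of $R_0=1/\Delta_1$. By \eqref{Delta}, $k_0$ is continuous on $\R$. It vanishes for $t\le0$, and $\|k_0\|_1\le1$. In open loop, a Dirichlet input $D$ produces at $x=0$ the signal
\[
Y_D:=(e^{\Lambda t}k_0)*D.
\]
We use the following \emph{masking principle}. Suppose that, on $[0,t_*]$, we add $D$ to $d_1$ and $-Y_D$ to $d_m$. Then $U$ does not change on $[0,t_*]$. Indeed, adding the open-loop response to $u$, while keeping $U$ and $y$, gives a solution of the new closed loop, and that solution is unique.

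\subsection{The Threshold for the Dirichlet Gain}

The second main result is not asymptotic.

\begin{theorem}\label{Ttwo}
Let $\Lambda>\mu_1$. If $\gamma\le2$, then $\Gamma(\Lambda,\gamma)=\infty$. If $\gamma>2$, then $\Gl(\Lambda,\gamma)<\infty$.
\end{theorem}

\begin{proof}
The second claim follows from Theorem~\ref{Tupper} and monotonicity in $\Lambda$. For the first, consider a controller with finite gains $(\gamma,\gamma_m)$. With zero disturbances, \eqref{ISS} forces $U=0$. An input bounded by $2$ can be masked for a time $\delta$ by a signal of size at most $\varepsilon(\delta):=2\int_0^\delta e^{\Lambda t}|k_0|\dd t=o(\delta)$.

Take $d_1(t)=\min\{t/\delta,1\}$. Mask it on $[0,\delta]$ and keep $d_m$ constant afterwards. Then $U=0$ on $[0,\delta]$, and \eqref{mom} gives
\[
\int_\delta^\infty Ue^{-p_1t}\dd t=-\int_0^\infty d_1e^{-p_1t}\dd t\le-e^{-p_1\delta}\Big(\frac\delta2+\frac1{p_1}\Big).
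\]
So $U(t_*)\le-1-p_1\delta/2$ for some $t_*>\delta$.

Repeat the experiment, but move $d_1$ linearly from $1$ to $-1$ during $[t_*-\delta',t_*]$, and mask this change. Then $U(t_*)$ is the same, and \eqref{ISS} gives
\[
2+p_1\delta/2\le|u(1,t_*)|\le\gamma+\gamma_m\big(\varepsilon(\delta)+\varepsilon(\delta')\big).
\]
Letting $\delta'\to0$ and taking $\delta$ small yields $\gamma>2$.
\end{proof}

\subsection{The Optimal Trade-off}

The third main result shows that Theorem~\ref{Tupper} is sharp.

\begin{theorem}\label{Tmain}
Assume \eqref{H}, and let $\Phi=\Phi(\Lambda,\gamma)$ be given by \eqref{Phi}. Then
\[
\frac{\log\Gl(\Lambda,\gamma)}{\Phi}\to1,\qquad
0<\liminf\frac{\log\Gamma(\Lambda,\gamma)}{\Phi}\le\limsup\frac{\log\Gamma(\Lambda,\gamma)}{\Phi}\le1.
\]
If in addition $\gamma\to\infty$, then $\log\Gamma(\Lambda,\gamma)/\Phi\to1$.
\end{theorem}

In particular, $\log\gamma=o(\sqrt\Lambda)$ forces $(\log\gamma_m)/\sqrt\Lambda\to\infty$. A single constant that bounds both gains, as in \cite{BZZ}, is therefore at least exponential in $\sqrt\Lambda$ for every controller.

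The proof, given in Section~\ref{proofmain}, rests on two propositions. The first constructs a pulse that acts about $1/(\pi m)$ before time $0$ and is almost invisible to the sensor until time $0$. The second extracts a linear response to this pulse from an arbitrary controller.

\subsubsection{A Hidden Pulse}

\begin{proposition}\label{Ppulse}
Assume the scaling \eqref{scale}. Fix $\eta\in(0,1/4)$ and a real $w\in C_c^\infty(0,1)$. There is a constant $L$ such that, for large $\Lambda$, some real continuous $D$ supported in $[-\ell,\ell]$, $\ell:=L/m$, has the following properties.
\begin{enumerate}
\item[(a)] $|Y_D(t)|\le Ce^{-(1-\eta)m}$ for $t\le0$, and $\|D\|_\infty\le Ce^{o(\kappa)}$.
\item[(b)] $\omega_0\hat D(\Lambda+\omega_0\nu)=\hat w(\nu)/\vartheta(\nu)+O(e^{-m/2})$ uniformly for $|\nu|\le2$.
\item[(c)] If $\kappa$ is fixed, then $D(t/\omega_0)\to w(t+\kappa/2)$ uniformly on $\R$.
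\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{Step 1:} construct a band-limited pulse. Let $N:=\lceil m\rceil$. Choose an even cutoff $0\le\chi\le1$ that equals $1$ for $|\zeta|\le2(1-\eta)^2$, vanishes for $|\zeta|\ge2-\eta$, and satisfies $|\chi^{(j)}|\le(CN)^j$ for $j\le N$. Such cutoffs are obtained by convolving an indicator with $N$ mollifiers of width of order $1/N$; see \cite[Section~1.4]{Hor}. Define
\[
v(t):=\frac1{2\pi\omega_0}\int_\R\chi(\omega/m^2)\frac{\hat w(i\omega/\omega_0)}{\theta(i\omega)}e^{i\omega t}\dd\omega.
\]
Since $|\theta|=1$ on the range of integration, $\|v\|_\infty\le C$.

The function $k_0*v$ is given by the same integral with $\theta$ replaced by $\theta\Delta_1$. By \eqref{Delta} and \eqref{theta}, $1/(\theta\Delta_1)\in H^\infty$. Also $\hat w(\nu)=O(|\nu|^{-2})$ in $\C_+$. For $t\le0$, that integral thus vanishes if $\chi$ is replaced by $1$. Where $\chi\ne1$,
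\[
|\theta\Delta_1|^{-1}\le C\max\big\{e^{-\sqrt{|\omega|/2}},e^{-m}\big\}\le Ce^{-(1-\eta)m}.
\]
Hence $|k_0*v(t)|\le Ce^{-(1-\eta)m}$ for $t\le0$.

\textbf{Step 2:} localize in time. Substitute $\omega=m^2\zeta$, and note that $m^2/\omega_0\le Cm$. The function $\hat w(im^2\zeta/\omega_0)e^{m\psi(i\zeta)}$ is analytic and bounded by $e^{Cm}$ for complex $|\zeta|\le2-\eta/2$. Cauchy's estimates and $N$ integrations by parts give
\[
|v(t)|\le e^{Cm}\Big(\frac{CN}{m^2|t|}\Big)^N\le\Big(\frac{C_1}{m|t|}\Big)^N.
\]
Put $L:=2eC_1$. Multiply $v$ by a continuous cutoff with values in $[0,1]$, equal to $1$ on $[-\ell/2,\ell/2]$ and supported in $[-\ell,\ell]$. The product $\tilde v$ satisfies
\begin{equation}\label{tail}
\|v-\tilde v\|_\infty\le e^{-m},\qquad\|v-\tilde v\|_1\le\ell e^{-m}.
\end{equation}
Let $D(t):=e^{\Lambda t}\tilde v(t)$. Then $Y_D=e^{\Lambda t}(k_0*\tilde v)$, and $\Lambda\ell=o(\kappa)$ by \eqref{small}. This proves (a). If $\kappa$ is fixed, \eqref{lim} and dominated convergence give $v(t/\omega_0)\to w(t+\kappa/2)$ uniformly. This proves (c).

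\textbf{Step 3:} estimate the transform. On the disc $|s|\le m^2$, the function
\[
\Xi(s):=\omega_0\hat D(\Lambda+s)-\hat w(s/\omega_0)/\theta(s)
\]
is analytic and bounded by $e^{Cm}$. On the vertical diameter we have $\chi=1$, so \eqref{tail} gives $|\Xi|\le\omega_0\ell e^{-m}\le C\kappa e^{-m}$. Apply the two-constants theorem in each half-disc. At points with $|s|\le2\omega_0=o(m^2)$, the harmonic measure of the diameter tends to $1$. Thus $|\Xi|\le e^{-(1-o(1))m}$ there, which proves (b).
\end{proof}

\subsubsection{Averaging of the Closed-loop Response}

\begin{proposition}\label{Pavg}
Let a controller have gains $(\gamma,\gamma_m)$ at level $\Lambda$. Let $D$ be real, continuous, and supported in $[-\ell,\ell]$, with $|Y_D|\le\varepsilon$ on $(-\infty,0]$. For $\delta>0$, put
\[
\gamma':=\gamma\sup_t\sum_{j\in\mathbb Z}|D(t-j\delta)|+\gamma_m\varepsilon\,(\ell/\delta+2).
\]
Then there is a bounded function $g$ on $[-\ell,\infty)$ such that
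\[
g=D\ \text{on }[-\ell,0],\qquad\hat g(p_n)=0\ \text{for all }p_n>0,\qquad\|g\|_2\le\gamma'\sqrt\delta.
\]
If the controller is linear, then also $\|g\|_1\le\gamma'\delta$.
\end{proposition}

\begin{proof}
Let $Y$ be continuous, equal to $Y_D$ for $t\le0$, zero for $t\ge\delta$, and bounded by $\varepsilon$. Let $t_j:=\ell+j\delta$, and let $\sigma_1,\dots,\sigma_J$ be independent uniform signs. Apply the disturbances
\[
d_1(t)=\sum_{j=1}^J\sigma_jD(t-t_j),\qquad d_m(t)=-\sum_{j=1}^J\sigma_jY(t-t_j).
\]
By \eqref{ISS}, $|u|\le\gamma'$ for every choice of signs. Put $g_j(t):=\mathbb E[\sigma_ju(1,t)]$. By the masking principle, $U$ does not depend on $\sigma_j$ on $[0,t_j]$, so $g_j(t)=D(t-t_j)$ there. By \eqref{mom}, $\hat g_j(p_n)=0$.

Bessel's inequality gives $\sum_jg_j(t)^2\le\gamma'^2$. For a linear controller, $u(1,t)=\sum_j\sigma_jg_j(t)$ for all signs, and so $\sum_j|g_j(t)|\le\gamma'$.

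Let $g^J(t):=J^{-1}\sum_jg_j(t+t_j)$ for $t\ge-\ell$. Then $|g^J|\le\gamma'$, $g^J=D$ on $[-\ell,0]$, and $\widehat{g^J}(p_n)=0$. Take $r=2$, or $r\in\{1,2\}$ in the linear case. For every $t_*>0$, convexity gives
\[
\int_{-\ell}^{t_*}|g^J|^r\dd t\le\frac1J\int_0^{t_J+t_*}\sum_j|g_j|^r\dd t\le\gamma'^{\,r}\,\frac{\ell+J\delta+t_*}J.
\]
Any weak-$*$ limit point of $g^J$ in $L^\infty$, as $J\to\infty$, has the required properties.
\end{proof}

\subsubsection{Proof of Theorem~\ref{Tmain}}\label{proofmain}

\begin{proof}
The upper bounds are Theorem~\ref{Tupper}. Fix $\eta\in(0,1/4)$. In Steps 1 and 2, we choose $\kappa$ and suppose that, along a subsequence, there are controllers with gains $(\gamma,\gamma_m)$ and
\begin{equation}\label{contra}
\gamma_m\le e^{(1-2\eta)m}.
\end{equation}
We then take $D$ from Proposition~\ref{Ppulse} and $g$ from Proposition~\ref{Pavg}, so that $\gamma_m\varepsilon\to0$, and derive a contradiction.

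\textbf{Step 1:} treat linear controllers when $\gamma\to\gamma_\infty\in(2,\infty)$. Fix $\kappa>\arccosh(\gamma_\infty-1)$. Choose $0<\delta_0<\min\{1,\kappa/2\}$ so that
\begin{equation}\label{d0}
(1-\delta_0)\Big(1+\cosh\sqrt{\kappa^2-2\kappa\delta_0}\Big)>\gamma_\infty.
\end{equation}
Choose $w\in C_c^\infty(0,\delta_0)$ with $0\le w\le1$ and $\int w\ge(1-\delta_0)\delta_0$, and let $\delta:=\delta_0/\omega_0$. The number $L_0:=\omega_0\ell=\pi\kappa L/2$ is fixed, so boundedly many shifts of $D$ overlap. By Proposition~\ref{Ppulse}(c), $\gamma'\le\gamma_\infty+o(1)$.

The measures $\dd\rho_\Lambda:=g(t/\omega_0)\dd t$ on $[-L_0,\infty)$ have total variation at most $\delta_0\gamma'$. The function $e^{-L_0\nu}\hat\rho_\Lambda(\nu)$ is bounded by $\delta_0\gamma'$ in $\C_+$ and vanishes at the zeros of the Blaschke product $b$. Hence it is bounded by $\delta_0\gamma'|b(\nu)|$.

Let $\rho$ be a weak-$*$ limit point of $\rho_\Lambda$. Its total variation is at most $\delta_0\gamma_\infty$, and it equals $w(t+\kappa/2)\dd t$ on $(-\infty,0)$. By \eqref{lim}, $|\hat\rho(\nu)|\le Ce^{L_0\nu-\kappa/(2\nu)}$ for $\nu>0$. Lemma~\ref{Llimit}(ii) now gives
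\[
\int w(t+\kappa/2)\cosh\sqrt{2\kappa|t|}\dd t\le|\rho|([0,\infty))\le\delta_0\gamma_\infty-\int w.
\]
This contradicts \eqref{d0}. Thus $\log\Gl\ge(1-2\eta)m$ eventually. Let $\eta\to0$ and $\kappa\downarrow\arccosh(\gamma_\infty-1)$.

\textbf{Step 2:} treat arbitrary controllers when $\gamma\to\infty$. Let $\kappa:=(1+\eta)\log\gamma$. Fix $w\ge0$, $w\ne0$, and let $\delta:=2\ell$. Then $\gamma'\le\gamma e^{o(\kappa)}$.

Write $1/B(s)=1+\sum_nr_n/(s-p_n)$, so that $\sum_nr_n=a$. With a contour enclosing the poles, define
\[
\varphi(t):=\sum_nr_ne^{-p_nt}=\frac1{2\pi i}\oint\frac{e^{-st}}{B(s)}\dd s.
\]
Since $B(s)=1/B(-s)$, we have $\int_0^\infty\varphi e^{-st}\dd t=1-B(s)$. Therefore $\int_0^\infty\varphi^2\dd t=\sum_nr_n(1-B(p_n))=a$. As $\int g\varphi\dd t=0$ and $a\ell=O(\kappa^2)$, we obtain
\begin{equation}\label{pair}
\Big|\int_\R D\varphi\dd t\Big|=\Big|\int_0^\infty(D-g)\varphi\dd t\Big|\le\sqrt a\,\big(\|D\|_2+\|g\|_2\big)\le\gamma e^{o(\kappa)}.
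\end{equation}

On the other hand, Proposition~\ref{Ppulse}(b), \eqref{lim}, and $\kappa=o(m)$ give, for $1/2\le r\le2$,
\[
\int_\R D\varphi\dd t=\frac1{2\pi i}\oint\frac{\hat D(s)}{B(s)}\dd s=\frac1{2\pi i}\oint_{|\nu|=r}\hat w(\nu)e^{\kappa\Psi(\nu)}\dd\nu+o(1),
\]
where $e^{-\kappa\Psi(\nu)}=\vartheta(\nu)b(\nu+\Lambda/\omega_0)$. By \eqref{lim}, $\Psi$ is analytic, is real on the real axis, and tends to $(\nu+1/\nu)/2$ locally uniformly on $\C\setminus\{0\}$. So $\Psi$ has a real critical point $r\to1$, which we use as the radius. Uniformly for $|\alpha|\le\pi$,
\[
\Psi(re^{i\alpha})-\Psi(r)=\cos\alpha-1+o(1)\alpha^2.
\]
Indeed, the error vanishes to second order at $\alpha=0$, and its second derivative tends to zero uniformly. Rescaling $\alpha$ by $\sqrt\kappa$ and using dominated convergence, we find
\[
\int_\R D\varphi\dd t=\frac{\hat w(1)+o(1)}{\sqrt{2\pi\kappa}}\,e^{\kappa\Psi(r)}=e^{\kappa+o(\kappa)}.
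\]
This contradicts \eqref{pair}, because $\gamma=e^{\kappa/(1+\eta)}$. Thus $\log\Gamma\ge(1-2\eta)m$ eventually. Letting $\eta\to0$ gives $\log\Gl\ge\log\Gamma\ge(1-o(1))\Phi$.

\textbf{Step 3:} treat arbitrary controllers when $\gamma$ is bounded. Suppose that $\log\Gamma(\Lambda,\gamma)\le o(\Lambda^{3/2})$ along a subsequence. Choose $\tilde\gamma\ge\gamma$ tending to infinity so slowly that $\log\tilde\gamma=o(\sqrt\Lambda)$ and $\log\Gamma(\Lambda,\gamma)\le o(\Phi(\Lambda,\tilde\gamma))$. Since $\Gamma(\Lambda,\tilde\gamma)\le\Gamma(\Lambda,\gamma)$, this contradicts Step 2.
\end{proof}

\section{Conclusion}\label{s6}

We determined how far the Dirichlet gain in the ISS estimate of \cite{BZZ} can be reduced by output feedback. For $\Lambda>\mu_1$, its infimum is $2$ and is not attained. Under \eqref{H}, the least accompanying measurement gain is $\exp((1+o(1))\Phi(\Lambda,\gamma))$ for linear controllers, and for all causal controllers if $\gamma\to\infty$. The controllers \eqref{law} are infinite-dimensional, and we did not optimize their gains for $u_0$, $f$, or $d_0$.

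Two questions remain open. For bounded $\gamma$, we proved that nonlinear controllers need an exponent of order $\Lambda^{3/2}$, but we did not find its constant. In view of \cite{St}, it may be smaller than the linear one. Also, when $\log\gamma$ is comparable to $\sqrt\Lambda$, the approximation \eqref{lim} fails, and the trade-off should depend on the whole distribution of the unstable poles.

\end{document}
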